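\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\DD}{\mathcal{D}_{\kappa,s}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\bf Aggregating many estimators under partial homogeneity: efficiency bounds and a critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A growing number of subsample estimators of a vector parameter are to be combined. Some directions of the parameter may be common to all subsamples while others vary (partial homogeneity), so the heterogeneity variance can be singular. The variance of each estimator is an unknown function of its parameter with $s$ bounded derivatives. The subsamples are few enough, relative to their size, for estimation biases to be negligible. Three results are obtained. First, the adaptive weights that are optimal for a well-conditioned heterogeneity variance can have coverage tending to zero. Second, new locally balanced weights give uniform Gaussian inference under moment conditions, whatever the rank and conditioning of that variance, and lose nothing asymptotically in the well-conditioned case. Third, at smooth Gaussian designs with $d$ continuously distributed heterogeneous coordinates, and for large enough constants in the uniformity class, these weights estimate the common coordinates with the smallest variance among all uniformly Gaussian procedures, weighted or not. This is the variance of inverse-variance weighting conditional on the heterogeneous coordinates if $d<4s$, and that of equal weighting if $d\geq 4s$. For $d\neq 4s$, the same bounds hold for arbitrary uniformly valid confidence intervals.
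\end{abstract}

\section{Introduction}

When a model is fitted separately in many markets, sites or studies, its coefficients seldom vary to the same extent. The familiar specification has a common coefficient of interest $\beta$ and heterogeneous intercepts or nuisance parameters $\alpha_g$. We call this \emph{partial homogeneity}. A researcher who is unsure that $\beta$ is common faces an old choice. Inverse-variance weights are efficient if it is, while equal weights estimate its mean in any case. \citet{gw} show that the choice can be avoided when all eigenvalues of the heterogeneity variance $\Sigma$ have the same order. Their adaptive weights are then uniformly valid and optimal among weighted averages, even though the variance of each estimator depends on its parameter in an unknown way. The eigenvalue condition excludes partial homogeneity. This paper removes it and determines how much of the gain from weighting survives.

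The answer depends on the dimension $d$ of $\alpha_g$ and on the number $s$ of derivatives that the variance functions are assumed to have. Let $\Omega_{\beta\beta}$ be the normalised variance of a subsample estimator of $\beta$. Under the growth condition and at the Gaussian benchmark designs of Section~\ref{sec:ass}, and for a large enough class constant, the smallest asymptotic variance compatible with uniform Gaussian inference is
\begin{equation}
V_{LOC}=\E\left[\left(\E\left[\Omega_{\beta\beta}^{-1}\,\middle|\,\alpha_g\right]\right)^{-1}\right]\ \text{ if } d<4s,
\qquad
V_{EW}=\E\left[\Omega_{\beta\beta}\right]\ \text{ if } d\geq 4s.
\label{bounds}
\end{equation}
Inverse-variance weights would give $V_{IV}=(\E[\Omega_{\beta\beta}^{-1}])^{-1}$, and $V_{IV}\preceq V_{LOC}\preceq V_{EW}$ by Jensen's inequality. \citet{gw} assume $s=1$. Under that assumption, weighting can help with up to three heterogeneous coordinates, and from four onwards no uniformly Gaussian procedure improves on the simple average.

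Three lines of work bear on this question. The first is the combination of estimates. Random-effects weights go back to \citet{cochran}, \citet{swamy} and \citet{dl}, and \citet{zenglin} study them with many large studies. \citet{buonaccorsi} examines the case where precision is related to the underlying parameter. In distributed estimation, \citet{guchen} and \citet{duan} obtain efficient estimators of a common parameter with heterogeneous nuisance parameters, taking it as known that the parameter is common. For panel data, \citet{lusu} and \citet{fglv} obtain inference that is uniform in the degree of heterogeneity by using equal weights.

The second line concerns inference that allows for bias. \citet{kwonsun} and \citet{zouding} widen intervals according to a user-specified bound on heterogeneity or bias. The results of \citet{ak} severely limit adaptation to such a bound in convex fixed-design models. Here the group parameters are exchangeable and affect precision smoothly, and \eqref{bounds} says when this structure permits adaptation.

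The third line is functional estimation under low smoothness. Thresholds at one quarter of the dimension are known for rates of convergence \citep{bickelritov,birgemassart,robins}, and \citet{robinsritov} show that pointwise efficiency bounds can be out of reach uniformly. The form of $V_{LOC}$ is familiar from conditional moment models \citep{chamberlain}. In our problem the rate is parametric in every dimension, and it is the efficiency constant that jumps.

The paper makes three contributions. First, Proposition~\ref{fail} shows that the eigenvalue condition is essential for adaptive weights: without it their coverage can tend to zero, and the Cochran test gives no warning. Second, Theorem~\ref{upper} provides weights that are uniformly valid without the condition. They require no stronger restriction on the number of groups when variances are estimated at the usual rate. Third, Theorem~\ref{lower} establishes \eqref{bounds}, including at the critical dimension, among all procedures. Several tools are borrowed. The weights use calibration and series residuals, as in \citet{deville} and \citet{donaldnewey}. They also use a randomisation in the spirit of \citet{tiantaylor} and \citet{rasinesyoung}, adapted here to non-Gaussian estimators with estimated variances. The lower bound perturbs two functions with the same random signs, as \citet{robins} do, and uses the second-moment method of \citet{ingster}.

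Section~\ref{sec:frame} describes the model and the weights. Section~\ref{sec:ass} states the assumptions, and Section~\ref{sec:main} the results. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Partial homogeneity, estimation and weights}
\label{sec:frame}

\paragraph{Subsamples and estimators.}
A sample of size $N$ consists of $G=G_N$ independent groups of average size $n=N/G$. Group $g$ has a parameter $\theta_g=\theta+\delta_g$ of fixed dimension $D$. The $\delta_g$ are i.i.d.\ with mean zero and variance $\Sigma$, and $\theta$ is the parameter of interest. Each group reports an estimator $\wh\theta_g$ and a variance estimate $\wh\Omega_g/n$, where
\begin{equation}
\wh\theta_g=\theta_g+\frac{e_g+b_g(\theta_g)}{\sqrt n},\qquad
\E[e_g\mid\theta_g]=0,\qquad \Var(e_g\mid\theta_g)=\Omega_g(\theta_g).
\label{model}
\end{equation}
The functions $b_g(\cdot)$ and $\Omega_g(\cdot)$ are deterministic and unknown, and they may vary with $g$ and $N$. Unequal but balanced group sizes $n_g$ are covered by absorbing $n/n_g$ into $\Omega_g$.

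\paragraph{Adaptive weights.}
Let $\check\Sigma$ be the sample variance of the $\wh\theta_g$ minus the sample mean of the $\wh\Omega_g/n$. The estimator $\wh\theta_{AD}$ of \citet{gw} is the mean of the $\wh\theta_g$ with matrix weights $(n\check\Sigma+\wh\Omega_g)^{-1}$. When $\Sigma$ is zero or well conditioned, $\sqrt N(\wh\theta_{AD}-\theta)$ is approximately normal with variance
\[
V_{AD}=\Big[\frac1G\sum_{g=1}^G\big(n\Sigma+\Omega_g(\theta_g)\big)^{-1}\Big]^{-1},
\]
which is estimated by the inverse of the average weight.

\paragraph{Partial homogeneity.}
If $\Sigma$ has rank $d$ with $0<d<D$, then in a suitable orthonormal basis $\theta_g=(\beta',\alpha_g')'$, where $\beta\in\RR^p$, $\alpha_g\in\RR^d$ and $p=D-d$. Subscripts $\beta$ and $\alpha$ denote the corresponding blocks. Neither $d$ nor the basis is known to the researcher. The adaptive weights for $\beta$ then vary with $\alpha_g$ by an amount that does not vanish. If $\beta$ in fact varies slightly with $\alpha_g$, this creates a bias. The remedy is to give every region of the parameter space its proportional share of the total weight.

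\paragraph{Locally balanced weights.}
Let $s\geq1$ be the integer in Assumption V below, and set
\[
\ell=\min\{\log G,(n/G)^{1/4}\},\qquad \rho=G^{-1/4}/\ell,\qquad r=\rho^{1/s}.
\]

\emph{Step 1: pilot.} Draw $G_0=\lceil G/\ell\rceil$ groups at random. Compute $\check\Sigma$ from them, and let $\check\Sigma_+$ be its positive semidefinite part. The other $G_1=G-G_0$ groups form the main sample, and $\av$ denotes the average over that sample. Say that Case A holds if $n\tr\check\Sigma_+\leq\ell$, and Case B otherwise. Put
\[
L=\begin{cases}1&\text{in Case A,}\\ \sqrt G/\ell&\text{in Case B,}\end{cases}
\qquad S=Ln\check\Sigma_+,\qquad \wh W_g=(S+\wh\Omega_g)^{-1}.
\]
In Case A no direction shows much heterogeneity. We then use the adaptive weights: set $\wh A_g=(\av\wh W_j)^{-1}\wh W_g$ and $\theta_g^\dagger=\wh\theta_g$, and go to Step 4.

\emph{Step 2: decoupling.} Draw independent vectors $U_g$ with i.i.d.\ standard logistic entries. With $\tanh$ applied entrywise, define
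\begin{equation}
T_g=\wh\theta_g+\rho U_g,\qquad
\theta_g^\dagger=\wh\theta_g-\frac{1}{n\rho}\,\wh\Omega_g\tanh(U_g/2).
\label{decouple}
\end{equation}
The variable $T_g$ locates the group, and $\theta_g^\dagger$ is the quantity to be averaged.

\emph{Step 3: balancing.} Partition $\RR^D$ into cubes of side $r$. Call a cube \emph{active} if it contains the $T_j$ of at least $\ell$ pilot groups. For $t$ in an active cube, let $\wh H(t)$ be the mean of $\wh W_j$ over those pilot groups. In each active cube, use the main sample to regress every entry of $\wh W_g$ by least squares on the polynomials in $T_g$ of degree at most $s-1$. Write $(\mathcal M\wh W)_g$ for the matrix of residuals, and set
\[
\wh A_g=I+\wh H(T_g)^{-1}(\mathcal M\wh W)_g
\]
if $T_g$ is in an active cube, and $\wh A_g=I$ otherwise. The $\wh A_g$ average to $I$ within every cube.

\emph{Step 4: aggregation.} The estimator and its normalised variance estimate are
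\begin{equation}
\wt\theta=\av\big(\wh A_g\theta_g^\dagger\big),\qquad
\wh V=\av\big[\wh A_g(n\check\Sigma_++\wh\Omega_g)\wh A_g'\big].
\label{est}
\end{equation}
They are defined arbitrarily if a required inverse does not exist. For $s=1$, the procedure is close to inverse-variance weighting within cubes and proportional weighting across cubes.

\section{Main assumptions}
\label{sec:ass}

Throughout, $\kappa\geq1$ is a constant and $a_N\geq n^{-1/2}$ is a sequence such that
\begin{equation}
G\to\infty,\qquad Ga_N^2\to0.
\label{growth}
\end{equation}

\subparagraph{Assumption He.} \emph{$\|\Sigma\|\leq\kappa$, and $\E^{1/8}[|c'\delta_g|^8]\leq\kappa(c'\Sigma c)^{1/2}$ for all $c\in\RR^D$.}

\subparagraph{Assumption E.} \emph{The triples $(\theta_g,\wh\theta_g,\wh\Omega_g)$ are independent across $g$. They satisfy \eqref{model}, with $\E^{1/8}[\|e_g\|^8]\leq\kappa$ and $\sup_t\|b_g(t)\|\leq\kappa a_N$.}

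\subparagraph{Assumption V.} \emph{Each $\Omega_g(\cdot)$ is $s$ times differentiable on $\RR^D$, with $\kappa^{-1}I\preceq\Omega_g(\cdot)\preceq\kappa I$ and partial derivatives of orders $1,\dots,s$ bounded by $\kappa$. The matrix $\wh\Omega_g$ is symmetric, and $\E^{1/2}[\|\wh\Omega_g-\Omega_g(\theta_g)\|^2]\leq\kappa a_N$.}

\medskip\noindent
The class of distributions satisfying these assumptions is denoted by $\DD$.

\subparagraph{Relation to earlier conditions.}
With parameter space $\RR^D$, the assumptions of the same names in \citet{gw} imply ours for $s=1$ and a larger $\kappa$. One takes $a_N=n^{-\min(b-1/2,\,v,\,1/2)}$, where $n^{-b}$ is the order of the estimator bias and $n^{-v}$ that of the gap between the exact and asymptotic variances. If $v\geq1/2$, then \eqref{growth} is their growth condition, which reads $G=o(n)$ for $b\geq1$. The substantive change is that $\|\Sigma\|\|\Sigma^{-1}\|$ is no longer bounded.

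\subparagraph{Benchmark designs.}
Efficiency is evaluated at partially homogeneous designs of the following form, which we call \emph{benchmarks}. Let $p,d\geq1$ and $\theta_g=(\beta',\alpha_g')'$, where $\alpha_g$ has a fixed, bounded, compactly supported density on $\RR^d$. Each group also has a type $\xi_g$, which represents its other determinants of precision. The types are i.i.d.\ uniform on $[0,1]^q$ and independent of the $\alpha_g$. Given $(\xi_g,\alpha_g)$,
\[
\wh\theta_g\sim\mathcal N\big(\theta_g,\Omega(\xi_g,\alpha_g)/n\big),\qquad \wh\Omega_g=\Omega(\xi_g,\wh\alpha_g).
\]
The fixed function $\Omega$ on $[0,1]^q\times\RR^d$ has eigenvalues bounded away from zero and infinity, and bounded continuous derivatives up to order $s$. Conditionally on the types, a benchmark belongs to $\DD$ for large $\kappa$. We write $\PP^0$ for its law. The expectations in \eqref{bounds} are over $(\xi_g,\alpha_g)$.

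\subparagraph{Uniform validity and efficiency.}
Fix $c\in\RR^p$, $c\neq0$, and consider the target $c'\theta_\beta$, which equals $c'\beta$ at the benchmark. A pair of statistics $(\wh\mu,\wh\sigma)$ with $\wh\sigma>0$ is \emph{uniformly Gaussian} if the distribution function of $\sqrt N(\wh\mu-c'\theta_\beta)/\wh\sigma$ converges to the standard normal one, uniformly over $\DD$. An interval $\wh I$ is \emph{uniformly valid} at level $1-\tau\in(0,1)$ if $\liminf_N\inf_{\DD}\PP(c'\theta_\beta\in\wh I)\geq1-\tau$. Both may be arbitrary randomised functions of the reports. With $z$ the $1-\tau/2$ normal quantile, define
\begin{align*}
\sigma^2_{Gauss}&=\inf\big\{\sigma^2:\ \PP^0(\wh\sigma\leq\sigma)\to1\text{ for some uniformly Gaussian pair}\big\},\\
\sigma^2_{CI}&=\inf\big\{\sigma^2:\ \PP^0(\mathrm{length}(\wh I)\leq2z\sigma/\sqrt N)\to1\text{ for some uniformly valid }\wh I\big\}.
\end{align*}
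A uniformly Gaussian pair yields a uniformly valid interval, so $\sigma^2_{CI}\leq\sigma^2_{Gauss}$.

\section{Main results}
\label{sec:main}

We first show what goes wrong with existing weights, then study the estimator \eqref{est}, and finally prove that it cannot be improved at the benchmarks.

\subsection{The impact of an ill-conditioned heterogeneity variance}

The homogeneity statistic $\wh Q$ of \citet{gw} for a scalar coordinate $\beta$ is $\sqrt G$ times the ratio of the sample mean to the sample standard deviation of the variables $n(\wh\beta_g-\wh\beta_{IV})^2/\wh\Omega_{g,\beta\beta}-1$. Here $\wh\beta_{IV}$ is the inverse-variance mean of the $\wh\beta_g$.

\begin{proposition}
\label{fail}
Assume \eqref{growth}, and let $D=2$, $s\geq1$ and $\kappa$ be large enough. There is a sequence in $\DD$, with unbiased Gaussian estimators and $\wh\Omega_g=\Omega_g(\theta_g)$, along which the following holds for the first coordinate. The coverage of the adaptive-weight confidence interval tends to zero, whether the aggregation is scalar or vectorial, while $\wh Q$ converges in distribution to a standard normal.
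\end{proposition}

This sequence violates only the eigenvalue condition of \citet{gw}. The failure occurs with known variances and for arbitrarily large groups, so it cannot be cured by better variance estimates or by a tighter limit on $G/n$.

\subsection{Inference with locally balanced weights}

\begin{theorem}
\label{upper}
Assume \eqref{growth}. For any $\kappa\geq1$ and $s\geq1$, the following statements hold uniformly over $\DD$.
\begin{enumerate}
\item[(i)] $\sqrt N\,c'(\wt\theta-\theta)/(c'\wh Vc)^{1/2}\stackrel{d}{\to}\mathcal N(0,1)$ uniformly in $c\in\RR^D\setminus\{0\}$, and $N(\wt\theta-\theta)'\wh V^{-1}(\wt\theta-\theta)\stackrel{d}{\to}\chi^2_D$.
\item[(ii)] The variance is asymptotically no larger than that of equal weights:
\[
\wh V\preceq(1+\op(1))\Big(n\Sigma+\frac1G\sum_{g=1}^G\E[\Omega_g(\theta_g)]\Big).
\]
\item[(iii)] On the subclass where $\Sigma=0$ or $\|\Sigma\|\|\Sigma^{-1}\|\leq\kappa$, it holds that $V_{AD}^{-1/2}\wh VV_{AD}^{-1/2}=I+\op(1)$.
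\item[(iv)] On the subclass where $\theta_g$ has a given law $F$, not depending on $N$, with bounded support and a variance of rank $d$, $1\leq d<\min(4s,D)$,
\[
\wh V_{\beta\beta}\preceq\int\Big[\frac1G\sum_{g=1}^G\Omega_{g,\beta\beta}(t)^{-1}\Big]^{-1}dF(t)+\op(1)I.
\]
\end{enumerate}
\end{theorem}

Parts (i) and (iii) extend uniform Gaussian inference to singular and ill-conditioned $\Sigma$ at no first-order cost in the well-conditioned case. No part of the theorem assumes Gaussian estimators or a density for $\theta_g$.

\paragraph{The role of decoupling.}
Balancing on $\wh\theta_g$ itself would make the weights depend on the estimation errors. The noise in $T_g$ weakens this dependence, and the correction in $\theta_g^\dagger$ cancels its leading term. What remains is of order $1/(n\rho^2)=o(G^{-1/2})$, see Lemma~\ref{lem:dec}. This is why no growth condition beyond \eqref{growth} is needed.

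\paragraph{The role of inflation.}
Balancing leaves an imbalance of order $\rho$ in the weights. Multiplying $\check\Sigma_+$ by $L$ moves the weights towards equality in every direction with detectable heterogeneity, and reduces the standardised bias to order $\rho\sqrt{G/L}$. However, $L$ must be $o(\sqrt G)$ for the error in $\check\Sigma$ to remain harmless. These requirements force $\rho=o(G^{-1/4})$, and cubes of side $\rho^{1/s}$ are then well populated only if $d<4s$. The next result shows that no other construction avoids this limit.

\subsection{Optimal inference and the critical dimension}

\begin{theorem}
\label{lower}
Assume \eqref{growth}, and fix $s\geq1$ and a benchmark. There is a $\kappa_0$ such that, for all $\kappa\geq\kappa_0$ and $c\neq0$,
\[
\sigma^2_{Gauss}=\begin{cases}c'V_{LOC}\,c&\text{if }d<4s,\\ c'V_{EW}\,c&\text{if }d\geq4s.\end{cases}
\]
Moreover, $\sigma^2_{CI}\geq c'V_{LOC}\,c$ for every $d$, and $\sigma^2_{CI}=\sigma^2_{Gauss}$ if $d\neq4s$. The procedure \eqref{est} attains $\sigma^2_{Gauss}$ for every $d$, without knowledge of $d$, $\kappa$ or the homogeneous directions.
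\end{theorem}

\paragraph{Which differences in precision can be used.}
Suppose that $p=1$ and $\Omega_{\beta\beta}=\omega_1(\xi)\omega_2(\alpha)$. Then $V_{IV}$ is the product of the harmonic means of $\omega_1$ and $\omega_2$, and $V_{EW}$ is the product of their arithmetic means. The bound $V_{LOC}$ is the harmonic mean of $\omega_1$ times the arithmetic mean of $\omega_2$. If both factors are uniform on $[1,9]$, then $V_{IV}\approx13.3$, $V_{LOC}\approx18.2$ and $V_{EW}=25$. Precision that is explained by the heterogeneous parameters can never be exploited in uniform inference. The remainder can be exploited in full below the critical dimension, and not at all above it.

The theorem also covers the textbook design in which $\Omega$ does not depend on $\alpha$. There $V_{LOC}=V_{IV}$, so the bound jumps at $d=4s$ from the inverse-variance value to the equal-weight one. What matters is the smoothness over which validity is required. The benchmark itself may be infinitely smooth.

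\paragraph{Why the threshold is $4s$.}
A variation in $\beta$ of size $n^{-1/2}G^{-1/4}$ cannot be ruled out by the data. Neither can an oscillation of the variance functions at the spacing $G^{-1/d}$ of the $\alpha_g$, whose amplitude may be $G^{-s/d}$. When the two are aligned, any systematic weighting by precision has a bias of order $n^{-1/2}G^{-1/4-s/d}$. This is negligible relative to $N^{-1/2}$ exactly when $d<4s$.

\paragraph{Access to more information.}
If $\Omega_{\beta\alpha}=0$, the proof shows that the lower bounds persist when each group discloses $\alpha_g$ and $\Omega_g(\theta_g)$ exactly. By sufficiency, they then also persist when $\wh\theta_g$ is the mean of $n$ i.i.d.\ Gaussian observations and all observations are shared.

\section{Concluding remarks}
\label{sec:concl}

Uniform inference on a mean parameter does not require a well-conditioned heterogeneity variance. Once that condition is dropped, however, the weights must be balanced over the heterogeneous parameters, and the attainable gain depends on how many of those there are. At the benchmark designs, Theorem~\ref{lower} gives this gain exactly and identifies when equal weights are optimal.

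Some questions remain. The value of $\sigma^2_{CI}$ at $d=4s$ is only bracketed. When some directions are strongly heterogeneous and others have a variance of exact order $1/n$, our procedure is valid and no worse than equal weighting, but we do not claim that it is optimal. Finally, the procedure is randomised, takes $s$ as an input and uses a slowly diverging tuning sequence. Its finite-sample behaviour has not been studied.

\appendix
\section{Proof section}

Uniform statements are proved along an arbitrary sequence of members of $\DD$, and $C$ denotes a generic constant. Write
\[
u_g=\sqrt n\,\delta_g,\qquad \Gamma=I+n\Sigma,\qquad \epsilon=\frac1{\rho\sqrt n}.
\]
By \eqref{growth}, $\ell\to\infty$ and $\sqrt G\epsilon^2=\ell^2G/n\to0$. Let $\mathcal O$ be the set of symmetric matrices with eigenvalues in $[1/(2\kappa),2\kappa]$. Assumption V gives $\max_g\|\wh\Omega_g-\Omega_g(\theta_g)\|=\Op(\sqrt Ga_N)=\op(1)$. Replacing $\wh\Omega_g$ by $\Omega_g(\theta_g)$ whenever $\wh\Omega_g\notin\mathcal O$ therefore alters the data with vanishing probability, and it preserves the assumptions. So we may assume that all $\wh\Omega_g$ lie in $\mathcal O$.

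\subsection{Preliminary lemmas}

\begin{lemma}
\label{lem:pilot}
If $\check\Sigma$ is computed from any given $m$ groups, then $\Gamma^{-1/2}n(\check\Sigma-\Sigma)\Gamma^{-1/2}=\Op(m^{-1/2}+a_N)$. Consequently there is a sequence $\eta_N\to0$ such that, with probability tending to one,
\begin{equation}
-\eta_N(I+Ln\Sigma)\preceq S-Ln\Sigma\preceq\eta_N(I+Ln\Sigma).
\label{good}
\end{equation}
\end{lemma}

\begin{proof}
The vectors $\Gamma^{-1/2}(u_g+e_g+b_g)$ are independent with bounded fourth moments. Their means are $O(a_N)$, and their second moments are $\Gamma^{-1/2}(n\Sigma+\E[\Omega_g(\theta_g)])\Gamma^{-1/2}+O(a_N)$. The sample mean of $\wh\Omega_g-\E[\Omega_g(\theta_g)]$ is $\Op(m^{-1/2}+a_N)$. Chebyshev's inequality gives the first claim.

For both values of $L$, we have $L(G_0^{-1/2}+a_N)\to0$ and $\Gamma\preceq I+Ln\Sigma$. Hence \eqref{good} holds with $Ln\check\Sigma$ in place of $S$ and with $\eta_N/2$ in place of $\eta_N$, for a suitable sequence. This implies $Ln\check\Sigma\succeq-\eta_NI/2$, so that $0\preceq S-Ln\check\Sigma\preceq\eta_NI/2$.
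\end{proof}

The next lemma replaces the eigenvalue condition in the matrix computations. For $S\succeq0$, define
\[
R=(I+S)^{-1},\qquad \Psi(\Omega)=(\Omega-I)-(\Omega-I)(S+\Omega)^{-1}(\Omega-I).
\]

\begin{lemma}
\label{lem:mat}
The following statements hold with constants that do not depend on $S$.
\begin{enumerate}
\item[(a)] $(S+\Omega)^{-1}=R-R\Psi(\Omega)R$. The map $\Psi$ and its derivatives up to order $s$ are bounded on $\mathcal O$.
\item[(b)] Let $H$ be an average of matrices $(S+\Omega_j)^{-1}$ with $\Omega_j\in\mathcal O$. Let $\ol\Psi$ be the corresponding average of the $\Psi(\Omega_j)$, and put $J=H^{-1}R$. Then $H^{-1}-S\in\mathcal O$, $\|J\|\leq C$, and
\[
H^{-1}(S+\Omega)^{-1}=I-J\big(\Psi(\Omega)-\ol\Psi\big)R.
\]
\item[(c)] For two such averages, $\|J_1-J_2\|+\|H_1^{-1}-H_2^{-1}\|\leq C\|\ol\Psi_1-\ol\Psi_2\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from two applications of the resolvent identity and from $\|(S+\Omega)^{-1}\|\leq2\kappa$. Inversion reverses the matrix order, so $H^{-1}-S\in\mathcal O$. Hence $J=I+(H^{-1}-S-I)R$ is bounded, and the display in (b) follows from (a). Since $H=R-R\ol\Psi R$ and $J^{-1}=I-\ol\Psi R$, we have $J_1-J_2=J_1(\ol\Psi_1-\ol\Psi_2)RJ_2$ and $H_1^{-1}-H_2^{-1}=J_1(\ol\Psi_1-\ol\Psi_2)J_2'$. This gives (c).
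\end{proof}

By \eqref{decouple}, $T_g=\theta_g+\rho\{U_g+\epsilon(e_g+b_g)\}$. Since $\PP(\max_g\epsilon\|e_g\|>1)\leq G\kappa^8\epsilon^8\to0$, we may redefine
\[
T_g=\theta_g+\rho(U_g+y_g),\qquad y_g=\epsilon(e_g+b_g)\,\mathbb I\{\epsilon\|e_g\|\leq1\}.
\]
Let $\nu$ be the law of $(\theta_g,\theta_g+\rho U_g)$, which does not depend on $g$.

\begin{lemma}
\label{lem:dec}
Uniformly in $g$:
\begin{enumerate}
\item[(a)] The law of $(\theta_g,T_g)$ has density $1+o(G^{-1/2})$ with respect to $\nu$. The joint law of the $G$ pairs is therefore within $o(1)$ of $\nu^{\otimes G}$ in total variation.
\item[(b)] With $\wt e_g=e_g-\E[e_g\mid\theta_g,T_g]$, it holds that $\sqrt n(\theta_g^\dagger-\theta)=u_g+\wt e_g+\Delta_g$, where $\E\|\Delta_g\|^2=o(1/G)$.
\item[(c)] $\Var(e_g\mid\theta_g,T_g)$ is bounded and differs from $\Omega_g(\theta_g)$ by $o(1)$ in mean.
\end{enumerate}
\end{lemma}

\begin{proof}
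Let $k$ be the density of $U_g$, and let $\psi(x)=\tanh(x/2)=-\nabla\log k(x)$. Both $\psi$ and its derivative are bounded. So, uniformly in $x$ and $\|y\|\leq2$, the ratio $\lambda(x,y)=k(x-y)/k(x)$ is bounded away from zero and infinity, and
\[
\lambda(x,y)=1+y'\psi(x)+O(\|y\|^2).
\]
Write $\E_g$ for expectation given $\theta_g$, and put $m_g=1+\E_g\|e_g\|^3$, so that $\E[m_g^2]\leq C$. From $\E_ge_g=0$ and $\mathbb I\{\epsilon\|e_g\|>1\}\leq\epsilon\|e_g\|$, we get
\[
\E_gy_g=O(\epsilon^2+a_N),\qquad \E_g\|y_g\|^2=O(\epsilon^2),\qquad
\E_g[e_gy_g']=\epsilon\Omega_g(\theta_g)+O(\epsilon^2m_g+a_N).
\]
The density in (a), evaluated at $x=(T_g-\theta_g)/\rho$, is $\E_g\lambda(x,y_g)=1+O(\epsilon^2+a_N)$. The chi-square divergence between the product laws is thus at most $(1+o(1/G))^G-1\to0$. This proves (a).

By Bayes' formula,
\[
\mu_g:=\E[e_g\mid\theta_g,T_g]=\frac{\E_g[e_g\lambda(x,y_g)]}{\E_g\lambda(x,y_g)}\bigg|_{x=(T_g-\theta_g)/\rho}
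=\epsilon\,\Omega_g(\theta_g)\,\psi(U_g+y_g)+O\big((\epsilon^2+a_N)m_g\big).
\]
Definition \eqref{decouple} gives $\Delta_g=b_g+\mu_g-\epsilon\wh\Omega_g\psi(U_g)$. As $\psi$ is bounded and Lipschitz, $\E^{1/2}\|\Delta_g\|^2=O(\epsilon^2+a_N)$, which is (b). The same formula with $e_ge_g'$ in place of $e_g$ shows that $\E[e_ge_g'\mid\theta_g,T_g]$ is bounded and equals $\Omega_g(\theta_g)+O(\epsilon m_g)$. Since $\E\|\mu_g\|^2\to0$, (c) follows.
\end{proof}

The last lemma is a form of the variance bound of \citet{hoeffding}.

\begin{lemma}
\label{lem:perm}
Let $f_1,\dots,f_m$, $m\geq2$, be real functions bounded by $K$ with $\sum_jf_j\equiv0$. For fixed points $x_i$, fixed numbers $w_i$ and a uniform random permutation $\pi$,
\[
\E\Big[\Big(\sum_iw_if_{\pi(i)}(x_i)\Big)^2\Big]\leq2K^2\sum_iw_i^2.
\]
\end{lemma}

\begin{proof}
The rows of $a_{ij}=w_if_j(x_i)$ sum to zero. So the expectation equals
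\[
\frac1m\sum_{i,j}a_{ij}^2-\frac1{m(m-1)}\sum_j\sum_{i\neq i'}a_{ij}a_{i'j}\leq\frac1{m-1}\sum_{i,j}a_{ij}^2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{fail}}

Let $\alpha_g$ be uniform on $[-1,1]$, and let $\theta_g=(\beta_g,\alpha_g)'$ with $\beta_g=n^{-1/2}G^{-1/3}(\alpha_g^2-1/3)$. Then $\theta=0$ and $\Sigma$ is diagonal. Take $\Omega_g(\theta_g)=\omega_gI$ with $\omega_g=1+\alpha_g^2$, extended smoothly outside $[-1,1]$ so that Assumption V holds. The vector $\Sigma^{-1/2}\delta_g$ is bounded, so the design belongs to $\DD$ for large $\kappa$.

For a scalar $\lambda$, let $\ol Y(\lambda)$ be the mean of the $\sqrt n\,\wh\theta_g$ with weights $(\lambda+\omega_g)^{-1}$. If $\lambda=\Op(G^{-1/2})$, then
\begin{equation}
\ol Y_\beta(\lambda)=\ol Y_\beta(0)+\Op(G^{-1/2})
=G^{-1/3}\,\frac{\mathrm{Cov}(\alpha_g^2,1/\omega_g)}{\E[1/\omega_g]}+\Op(G^{-1/2}),
\label{biasex}
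\end{equation}
and the covariance is strictly negative.

In this proof, let $S=n\check\Sigma$ be computed from all groups. Lemma~\ref{lem:pilot} gives $S_{11}=\Op(G^{-1/2})$, $S_{12}=\Op(\sqrt{n/G})$ and $S_{22}=(1+\op(1))n/3$. Scalar aggregation is \eqref{biasex} with $\lambda=S_{11}$. For vectorial aggregation, $S$ has eigenvalues $\lambda_1=\Op(G^{-1/2})$ and $\lambda_2=(1+\op(1))n/3$. The unit eigenvector $v$ for $\lambda_2$ has first entry $\Op(N^{-1/2})$. All the weights are diagonal in the eigenbasis of $S$, so
\[
\sqrt n\,\wh\theta_{AD}=\ol Y(\lambda_1)+vv'\big(\ol Y(\lambda_2)-\ol Y(\lambda_1)\big).
\]
Both means are $\Op(\sqrt n)$, so the first entry of the last term is $\Op(G^{-1/2})$. For either aggregation, $\sqrt N|\wh\beta_{AD}|$ is therefore of exact order $G^{1/6}$. The reported normalised variance is at most $S_{11}+2$ with probability tending to one, because $\omega_g\leq2$. Hence coverage tends to zero.

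Finally, the variables entering $\wh Q$ are $\{e_{g,\beta}+\sqrt n\beta_g-\ol Y_\beta(0)\}^2/\omega_g-1$. They differ from the i.i.d.\ centred variables $e_{g,\beta}^2/\omega_g-1$ by terms whose sample mean is $\Op(G^{-2/3})$ and whose sample mean square is $\op(1)$. So $\wh Q$ is asymptotically standard normal.\hfill$\Box$

\subsection{Proof of Theorem \ref{upper}}

Condition on the pilot, including its identities and its $U_j$, and take any sequence of pilot outcomes satisfying \eqref{good}. We find a matrix $V$ such that
\begin{equation}
V^{-1/2}\sqrt{nG_1}(\wt\theta-\theta)\stackrel d\to\mathcal N(0,I),\qquad V^{-1/2}\wh VV^{-1/2}=I+\op(1).
\label{goal}
\end{equation}
Since $nG_1/N\to1$, this proves (i). For arrays indexed by the main sample, write $|f|^2=\av\|f_g\|^2$, with the Frobenius norm for matrices. Put
\[
\Psi_g(t)=\Psi(\Omega_g(t)),\qquad \ol\Psi(t)=\av\Psi_g(t),\qquad H(t)=\av(S+\Omega_g(t))^{-1}.
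\]
For large $N$, \eqref{good} gives $Ln\Sigma\preceq2(I+S)$. Assumption He then yields
\begin{equation}
\E^{1/8}\|Ru_g\|^8\leq C\{\tr(R\,n\Sigma\,R)\}^{1/2}\leq CL^{-1/2}.
\label{Ru}
\end{equation}

\paragraph{Case A.}
Here $n\tr\Sigma\leq C\ell$ by \eqref{good}, so the array $\wh\Omega_g-\Omega_g(\theta)$ has norm $\Op(a_N+\sqrt{\ell/n})=\op(G^{-1/2})$. Let $V=H(\theta)^{-1}$ and $A_g=V(S+\Omega_g(\theta))^{-1}$. By Lemma~\ref{lem:mat}, $V\succeq\Gamma/C$ and $A_g-I$ is a bounded matrix times $R$. Also $\wh A_g-A_g=K_gR$ for an array with $|K|=\op(G^{-1/2})$. The Cauchy--Schwarz inequality and \eqref{Ru} give
\[
\sqrt{nG_1}(\wt\theta-\theta)=\sqrt{G_1}\av\big[A_g(u_g+e_g)\big]+\op(1).
\]
The variance of $u_g+e_g$ lies between $(1\pm o(1))(S+\Omega_g(\theta))$, uniformly in $g$. So the variance of the leading term lies between $(1\pm o(1))V$. The vectors $V^{-1/2}A_g(u_g+e_g)$ have bounded fourth moments, and Lyapunov's theorem applies. Lemma~\ref{lem:mat}(c) gives $\wh V=(\av\wh W_g)^{-1}=V+\op(1)$, which completes \eqref{goal}.

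Part (ii) follows from $V\preceq S+\av\Omega_g(\theta)$. For (iii), replacing $n\Sigma$ by $S$ changes $V_{AD}$ by a factor $1+o(1)$ in the matrix order. By Lemma~\ref{lem:mat}(c) and $G_0/G\to0$, the resulting matrix is $V+\op(1)$. In the setting of (iv), Case A has vanishing probability.

\paragraph{Case B: approximation of the weights.}
Let $\mathcal A$ be the union of the active cubes. Put $J(t)=\wh H(t)^{-1}R$ on $\mathcal A$ and $J(t)=0$ elsewhere. This function is bounded and, given the pilot, deterministic. Extend the residual operator $\mathcal M$ by zero to the groups outside $\mathcal A$. Then $\mathcal M=\mathrm{diag}(\mathbb I\{T_g\in\mathcal A\})-\Pi$, where $\mathcal M$ and $\Pi$ are orthogonal projections. There are at most $G_0/\ell$ active cubes, so $\Pi$ has rank $o(G)$. By Lemma~\ref{lem:mat}(a),
\[
\wh A_g=I-J(T_g)(\mathcal M\wh\Psi)_gR,\qquad\wh\Psi_g=\Psi(\wh\Omega_g).
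\]
Decompose $\wh\Psi_g=f^{(1)}_g+f^{(2)}_g+f^{(3)}_g$, where
\[
f^{(1)}_g=\Psi_g(\theta_g)-\ol\Psi(\theta_g),\qquad f^{(2)}_g=\ol\Psi(\theta_g),\qquad f^{(3)}_g=\wh\Psi_g-\Psi_g(\theta_g).
\]
Assumption V gives $|\mathcal Mf^{(3)}|=\Op(a_N)$. The function $\ol\Psi$ has bounded derivatives up to order $s$. So $\ol\Psi(\theta_g)=\ol\Psi(T_g)+O(\rho\|U_g\|+\rho)$, and on each cube $\ol\Psi$ is within $Cr^s=C\rho$ of a polynomial of degree $s-1$. Hence $|\mathcal Mf^{(2)}|=\Op(\rho)$. We next show that
\begin{equation}
|\Pi f^{(1)}|=\op(1),\qquad \sqrt{G_1}\av\big[J(T_g)(\mathcal Mf^{(1)})_gRu_g\big]=\op(1).
\label{perm}
\end{equation}

Both quantities are functions of the pairs $(\theta_g,T_g)$, so by Lemma~\ref{lem:dec}(a) we may take these pairs to be i.i.d.\ with law $\nu$. Let $\pi$ be an independent uniform permutation of the main sample, and put $x_i=(\theta_{\pi(i)},T_{\pi(i)})$. Then $\pi$ is independent of $x$. In the new order, $\Pi$, $\mathcal M$, $J(T_g)$ and $u_g$ depend only on $x$. The functions $\Psi_g-\ol\Psi$ are bounded and sum to zero, so Lemma~\ref{lem:perm} applies, given $x$, to each entry of $f^{(1)}$. Letting $w$ run over an orthonormal basis of the range of $\Pi$ gives $\E[|\Pi f^{(1)}|^2\mid x]\leq C\,\mathrm{rank}(\Pi)/G_1\to0$. Since $\mathcal M$ is symmetric, each coordinate of the second quantity in \eqref{perm} is a finite sum of inner products between an entry of $f^{(1)}$ and a vector $w=G_1^{-1/2}\mathcal M\varphi$. Here $\varphi_g$ is an entry of $J(T_g)$ times an entry of $Ru_g$. By \eqref{Ru}, $\E\|w\|^2\leq C/L\to0$. This proves \eqref{perm}.

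Define
\[
A_g^*=I-J(T_g)\big(\mathcal M(f^{(1)}+f^{(2)})\big)_gR,\qquad
A_g(\vartheta,t)=I-J(t)\big(\Psi_g(\vartheta)-\ol\Psi(\vartheta)\big)R,
\]
and write $A_g=A_g(\theta_g,T_g)$. The $A_g$ are bounded, and the bounds above give $|\wh A-A^*|=\Op(a_N)$ and $|A^*-A|=\op(1)$.

\paragraph{Case B: central limit theorem.}
We return to the actual law of the data. By Lemma~\ref{lem:dec}(b),
\begin{multline*}
\sqrt{nG_1}(\wt\theta-\theta)=\sqrt{G_1}\av(u_g+A_g\wt e_g)\\
+\sqrt{G_1}\av\Big[\wh A_g\Delta_g+(\wh A_g-A_g^*)(u_g+\wt e_g)+(A_g^*-A_g)\wt e_g+(A_g^*-I)u_g\Big].
\end{multline*}
We bound the four remainders in turn.
\begin{itemize}
\item The first is at most $\sqrt G|\wh A||\Delta|=\op(1)$.
\item The second is at most $C\sqrt G\,|\mathcal Mf^{(3)}|\,|R(u+\wt e)|=\Op(\sqrt Ga_N)$.
\item Given all the pairs $(\theta_g,T_g)$, the third is a sum of independent centred terms. By Lemma~\ref{lem:dec}(c), its conditional second moment is at most $C|A^*-A|^2=\op(1)$.
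\item In the fourth, the part involving $f^{(1)}$ is handled by \eqref{perm}. The other part is at most
\[
C\sqrt G\,|\mathcal Mf^{(2)}|\,|Ru|=\Op\big(\rho\sqrt{G/L}\big)=\Op(\ell^{-1/2}).
\]
\end{itemize}

The summands $u_g+A_g\wt e_g$ are independent and centred, and their two parts are uncorrelated. By Lemma~\ref{lem:dec}(a) and (c), their average variance is $V+o(1)$, where
\[
V=n\Sigma+B,\qquad B=\int\av\big[A_g(\vartheta,t)\Omega_g(\vartheta)A_g(\vartheta,t)'\big]\,d\nu(\vartheta,t).
\]
Since $\av A_g(\vartheta,t)=I$, we have $\kappa^{-1}I\preceq B\preceq CI$. Hence $V\succeq\Gamma/\kappa$, the standardised summands have bounded fourth moments, and Lyapunov's theorem gives the first half of \eqref{goal}.

For the second half, $\av\wh A_g=I$ and $RSR\preceq I$ imply $\av[\wh A_g(S/L)\wh A_g']=S/L+\Op(1/L)$. By \eqref{good}, $S/L-n\Sigma$ lies between $\pm\eta_N\Gamma$. Finally, $|\wh A-A|=\op(1)$ and the law of large numbers give $\av[\wh A_g\wh\Omega_g\wh A_g']=B+\op(1)$.

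For (iii), Case B and \eqref{good} force $n\tr\Sigma\to\infty$. Under the eigenvalue condition, all eigenvalues of $n\Sigma$ then diverge. Both $V$ and $V_{AD}$ equal $n\Sigma+O(1)$, so they are equivalent.

\paragraph{Case B: the value of $B$.}
Probabilities now refer to the pilot. We claim that
\begin{equation}
\int\mathbb I\{t\in\mathcal A\}\,\big\|J(t)-H(\vartheta)^{-1}R\big\|\,d\nu(\vartheta,t)=\op(1).
\label{Jcons}
\end{equation}
By Lemma~\ref{lem:mat}(c), it is enough to compare the pilot mean of $\Psi(\wh\Omega_j)$ in the cube of $t$ with $\ol\Psi(\vartheta)$. The map $\Psi$ depends on the pilot through $S$. Its entries, however, lie in a fixed set of uniformly bounded and uniformly Lipschitz functions on $\mathcal O$, and this set is totally bounded in the supremum norm. So it suffices to make the comparison for one fixed Lipschitz function $f$.

Replacing $f(\wh\Omega_j)$ by $f(\Omega_j(t))$ costs at most
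\[
C\max_j\big(\|\wh\Omega_j-\Omega_j(\theta_j)\|+\|T_j-\theta_j\|+r\big)=\op(1).
\]
Replacing $\av f(\Omega_g(\vartheta))$ by $G^{-1}\sum_{g=1}^Gf(\Omega_g(t))$ costs $O(\rho+1/\ell)$ after integration. By Lemma~\ref{lem:dec}(a), we may take the pilot values of $T_j$ to be i.i.d.\ and independent of the pilot identities. Given these values, the pilot groups in an active cube are a simple random sample of at least $\ell$ of the $G$ groups. The remaining difference therefore has mean absolute value $O(\ell^{-1/2})$, which proves \eqref{Jcons}.

Let $A_g^\circ(\vartheta)=H(\vartheta)^{-1}(S+\Omega_g(\vartheta))^{-1}$ and $B^\circ(\vartheta)=\av[A_g^\circ\Omega_gA_g^{\circ\prime}](\vartheta)$. By \eqref{Jcons} and Lemma~\ref{lem:mat}(b),
\begin{equation}
B=\int\Big[\mathbb I\{t\in\mathcal A\}B^\circ(\vartheta)+\mathbb I\{t\notin\mathcal A\}\av\Omega_g(\vartheta)\Big]d\nu(\vartheta,t)+\op(1).
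\label{Bvalue}
\end{equation}
We have $\av[A_g^\circ(S+\Omega_g)A_g^{\circ\prime}]=H^{-1}$, and $\av[A_g^\circ SA_g^{\circ\prime}]\succeq S$ because $\av A_g^\circ=I$. So $B^\circ\preceq H^{-1}-S$. By the Gauss--Markov inequality,
\begin{equation}
c'H^{-1}c\leq\av\big[w_g'(S+\Omega_g)w_g\big]\qquad\text{whenever }\av w_g=c.
\label{GM}
\end{equation}
Taking $w_g=c$ gives $B^\circ\preceq\av\Omega_g$, and (ii) follows from \eqref{Bvalue}.

For (iv), we first show that $\nu(t\notin\mathcal A)=\op(1)$. When $\|U_g\|\leq\ell$, the point $\theta_g+\rho U_g$ lies in one of $O(r^{-d}\ell^D)$ fixed cubes. Those of probability below $\ell^2/G_0$ have total probability $O(r^{-d}\ell^{D+3}/G)$. This vanishes, because $r^{-d}=\ell^{d/s}G^{d/(4s)}$, $d<4s$ and $\ell\leq\log G$. Under the i.i.d.\ law of Lemma~\ref{lem:dec}(a), each of the other cubes receives a binomial number of pilot groups with mean at least $\ell^2$. It is therefore inactive with probability $O(\ell^{-2})$, and the claim follows.

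Now let $H_\beta=\av\Omega_{g,\beta\beta}^{-1}$. For $c$ with $c_\alpha=0$, apply \eqref{GM} with $w_{g,\beta}=\Omega_{g,\beta\beta}^{-1}H_\beta^{-1}c_\beta$ and $w_{g,\alpha}=0$. Since $\Sigma_{\beta\beta}=0$, \eqref{good} gives $S_{\beta\beta}\preceq\eta_NI$. Hence $B^\circ_{\beta\beta}(\vartheta)\preceq H_\beta(\vartheta)^{-1}+C\eta_NI$. Together with \eqref{Bvalue}, $V_{\beta\beta}=B_{\beta\beta}$ and $G_0/G\to0$, this proves (iv).\hfill$\Box$

\subsection{Proof of Theorem \ref{lower}}

For attainment, apply Theorem~\ref{upper} conditionally on the types. By the law of large numbers and dominated convergence, the $\beta$ block of the bound in (ii) converges in probability to $V_{EW}$, and the bound in (iv) converges to $V_{LOC}$. It remains to prove the lower bounds.

Normalise $\|c\|=1$. We use one of the two functions
\[
m(\xi,\alpha)=\big(\E[\Omega_{\beta\beta}^{-1}\mid\alpha]\big)^{-1}c\qquad\text{or}\qquad m(\xi,\alpha)=\Omega_{\beta\beta}(\xi,\alpha)\,c.
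\]
For both,
\begin{equation}
\gamma:=c'\E[m]=\E[m'\Omega_{\beta\beta}^{-1}m],
\label{gamma}
\end{equation}
and $\gamma$ equals $c'V_{LOC}\,c$ and $c'V_{EW}\,c$ respectively. Write $m=\ol m(\alpha)+v(\xi,\alpha)$ with $\int v\,d\xi=0$. Note that $v=0$ for the first choice.

Let $Y_g=\sqrt n\{\wh\theta_g-(\beta',\alpha_g')'\}$, $X_g=(\alpha_g,\xi_g,Y_g)$ and $O_g=(\wh\alpha_g,\xi_g,Y_{g,\beta})$. In every design below, the report of group $g$ is the same function of $O_g$. It therefore suffices to consider procedures based on the $O_g$ and an independent randomisation. Constants $C$ depend only on the benchmark and $s$.

\paragraph{A contiguous heterogeneous design.}
Let $\PP^*$ be the benchmark with $\beta$ replaced by
\begin{equation}
\beta_g=\beta+n^{-1/2}G^{-1/4}Z_g,
\label{betag}
\end{equation}
where the $Z_g$ are uniform on $\{-1,1\}^p$ and independent of everything else. Put $\Lambda=(\Omega^{-1})_{\beta\beta}$, and let $\wt Z$ be an independent copy of $Z$. The chi-square divergence of the law of $X_g$ under $\PP^*$ from that under $\PP^0$ is $\E\exp(G^{-1/2}Z'\Lambda\wt Z)-1=O(1/G)$. So $\PP^*$ is contiguous to $\PP^0$.

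Define $w=G^{1/4}\E^*[Z\mid X]$ and $w_0=(\Omega^{-1}Y)_\beta$. The conditional probability of $Z=\mathrm z$ given $X$ is proportional to $\exp(G^{-1/4}\mathrm z'w_0-G^{-1/2}\mathrm z'\Lambda\mathrm z/2)$. As a function of $G^{-1/4}w_0$, the mean of this law vanishes at zero. Its derivative is the covariance matrix, which is bounded and tends to $I$ for fixed $w_0$. Hence
\begin{equation}
\|w\|\leq C\min(\|w_0\|,G^{1/4}),\qquad w\to w_0\text{ pointwise},\qquad\E^*[w\mid\alpha,\xi]=0.
\label{wprop}
\end{equation}

\paragraph{The alternatives.}
Fix $\iota>0$. Let $\phi:\RR^d\to[0,1]$ be smooth and $\mathbb Z^d$-periodic, zero near the boundary of the unit cube, and equal to one on that cube outside a set of volume $\iota$. For $M\geq1$, put $\phi_N(\alpha)=\phi((MG)^{1/d}\alpha)$, and number the corresponding cubes of side $(MG)^{-1/d}$ by $j$. Their probabilities $p_j$ under the law of $\alpha_g$ satisfy $\sum_jp_j^2\leq C/(MG)$. Draw i.i.d.\ uniform $\zeta_j\in\{-1,1\}^p$, and set $\zeta(\alpha)=\zeta_j\phi_N(\alpha)$ on cube $j$.

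For fixed $h\in\RR$ and $\lambda\in(0,1/(2p)]$, let
\[
x(\alpha)=hG^{-1/4}\ol m(\alpha)+\lambda\zeta(\alpha),\qquad\eta=hG^{-1/4}/\lambda.
\]
Given $\zeta$, modify $\PP^*$ as follows. Conditionally on $\alpha_g$, the variables $Z_g$ and $\xi_g$ remain independent. The sign vector $Z_g$ now has probabilities $2^{-p}\{1+\mathrm z'x(\alpha_g)\}$, and the type $\xi_g$ has density $1+\eta\zeta(\alpha_g)'v(\cdot,\alpha_g)$.

We check that this design is a mixture of members of $\DD$. For small $y\in\RR^p$, the density $1+y'v(\cdot,\alpha)$ is at least $1/2$. Let $\Phi(\cdot,y,\alpha)$ be the inverse of the triangular map formed by its successive conditional distribution functions. Then $\Phi(\cdot,y,\alpha)$ sends the uniform law to this density. By the inverse function theorem, $\Phi$ has bounded derivatives up to order $s$ in all its arguments. Draw uniform variables $\xi_g^0$ independently of the $\theta_g$, and set
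\[
\Omega_g(t)=\Omega\big(\Phi(\xi_g^0,\eta\zeta(t_\alpha),t_\alpha),\,t_\alpha\big),\qquad
\xi_g=\Phi(\xi_g^0,\eta\zeta(\alpha_g),\alpha_g).
\]
Given $\zeta$ and the $\xi_g^0$, the $\theta_g$ are i.i.d.\ and the $\Omega_g(\cdot)$ are deterministic. The derivatives of $\eta\zeta$ up to order $s$ are bounded by one provided that
\begin{equation}
C_\phi\,|h|\lambda^{-1}G^{-1/4}(MG)^{s/d}\leq1,
\label{smooth}
\end{equation}
where $C_\phi$ depends on $\phi$. Also $\|\wh\Omega_g-\Omega_g(\theta_g)\|\leq C\|e_g\|/\sqrt n$. So Assumptions E and V hold under \eqref{smooth}, which is not needed if $v=0$. For large $N$, the law of the bounded vector $(Z_g,\alpha_g)$ has density at least $1/4$ with respect to its law under $\PP^*$. Its variance is therefore bounded below by a fixed positive definite matrix. Since $\delta_g$ is a linear image of this vector after centring, Assumption He holds. The resulting constant $\kappa_0$ depends only on the benchmark and $s$. The same reasoning covers $\PP^*$.

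Let $\QQ_h$ be the law obtained by also averaging over $\zeta$. We have $\E[Z_g\mid\alpha_g,\zeta]=x(\alpha_g)$. Moreover, $G^{1/4}\E[\zeta(\alpha_g)\mid\zeta]$ has second moment at most $C\sqrt G\sum_jp_j^2\to0$. By \eqref{betag}, the target therefore satisfies
\begin{equation}
\sqrt N(c'\theta_\beta-c'\beta)=h\gamma+\op(1)\qquad\text{under }\QQ_h.
\label{drift}
\end{equation}

\paragraph{Approximation by a product law.}
Given $\zeta$, the density of $X_g$ with respect to its law under $\PP^*$ is
\[
\mathcal L_\zeta=\big(1+hG^{-1/2}\ol m'w+\lambda G^{-1/4}\zeta'w\big)\big(1+\eta\zeta'v\big).
\]
Its average over the signs is
\[
\ol{\mathcal L}=1+hG^{-1/2}(\ol m+\phi_N^2v)'w,
\]
which is at least $1/2$ for large $N$ by \eqref{wprop}. Let $\ol\QQ_h$ be the law under which the $X_g$ are i.i.d.\ with density $\ol{\mathcal L}$. With $\wt\zeta$ an independent copy of $\zeta$, the laws of $(X_1,\dots,X_G)$ satisfy
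\[
1+\chi^2(\QQ_h,\ol\QQ_h)=\E_{\zeta,\wt\zeta}\Big(1+\sum_jK_j\Big)^G,\qquad
K_j=\E^*\bigg[\mathbb I\{\alpha\in\text{cube }j\}\frac{(\mathcal L_\zeta-\ol{\mathcal L})(\mathcal L_{\wt\zeta}-\ol{\mathcal L})}{\ol{\mathcal L}}\bigg].
\]
The variable $K_j$ depends only on $(\zeta_j,\wt\zeta_j)$ and has mean zero. Since $|\mathcal L_\zeta-\ol{\mathcal L}|\leq CG^{-1/4}(\lambda+|h|/\lambda)(1+\|w\|)$, we have $|K_j|\leq CG^{-1/2}(\lambda+|h|/\lambda)^2p_j$. The bound $(1+y)^G\leq e^{Gy}$ for $y\geq-1$ and Hoeffding's lemma give
\begin{equation}
\chi^2(\QQ_h,\ol\QQ_h)\leq\exp\big\{C(\lambda+|h|/\lambda)^4/M\big\}-1.
\label{chi}
\end{equation}

\paragraph{The information in the product law.}
Under $\ol\QQ_h$, the $O_g$ are i.i.d.\ with density $1+hG^{-1/2}s_N$ with respect to their law under $\PP^*$, where $s_N=\E^*[(\ol m+\phi_N^2v)'w\mid O]$. By \eqref{wprop}, $s_N$ is centred, is bounded by $CG^{1/4}$, and has a bounded fourth moment. We claim that
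\begin{equation}
\limsup_N\big|\,\E^*[s_N^2]^{1/2}-\sqrt\gamma\,\big|\leq C\sqrt\iota.
\label{info}
\end{equation}

Since $\PP^*(\phi_N(\alpha)\neq1)\leq C\iota$, replacing $\phi_N$ by one changes $s_N$ by at most $C\sqrt\iota$ in $L^2$. Put $s^\circ=m(\xi,\wh\alpha)'\Omega_{\beta\beta}(\xi,\wh\alpha)^{-1}Y_\beta$. This is a function of $O$, and $\E^*[(s^\circ)^2]\to\gamma$ by \eqref{gamma}. It remains to compare $\E^*[m'w\mid O]$ with $s^\circ$.

Let $f_N$ and $f$ be the Lebesgue densities of $X$ under $\PP^*$ and $\PP^0$. By \eqref{wprop} and dominated convergence, $F_N=(m'w-s^\circ)f_N$ converges in $L^1$ to $F_0=m'(w_0-\Omega_{\beta\beta}^{-1}y_\beta)f$. Gaussian regression gives $\E^0[w_0\mid\alpha,\xi,Y_\beta]=\Omega_{\beta\beta}^{-1}Y_\beta$, that is, $\int F_0\,dy_\alpha=0$. As $\wh\alpha=\alpha+Y_\alpha/\sqrt n$,
\begin{align*}
\E^*\big|\E^*[m'w\mid O]-s^\circ\big|
&=\int\Big|\int F_N(a-y_\alpha/\sqrt n,\xi,y)\,dy_\alpha\Big|\,da\,d\xi\,dy_\beta\\
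&\leq\|F_N-F_0\|_{1}+\int\big|F_0(a-y_\alpha/\sqrt n,\xi,y)-F_0(a,\xi,y)\big|\,da\,d\xi\,dy.
\end{align*}
This tends to zero by continuity of translations in $L^1$ and dominated convergence. Bounded fourth moments give convergence in $L^2$, which proves \eqref{info}. If $\Omega_{\beta\alpha}=0$, then $w_0=\Omega_{\beta\beta}^{-1}Y_\beta$, so \eqref{info} and the rest of the proof also hold with $X$ in place of $O$. This justifies the last remark of Section~\ref{sec:main}.

The chi-square divergence of $\ol\QQ_h$ from $\PP^*$, restricted to the $O_g$, is at most $\exp(h^2\E^*[s_N^2])-1$. Together with \eqref{chi}, this shows that the law of the $O_g$ under $\QQ_h$ is contiguous to their law under $\PP^0$.

\paragraph{Uniformly valid intervals.}
For the first choice of $m$ and any $d$, take $\zeta\equiv0$ in the construction, so that $\QQ_h=\ol\QQ_h$. For the second choice and $d>4s$, take $\lambda=1/(2p)$ and $M=\log G$. Then \eqref{smooth} holds for each fixed $h$ and large $N$, and the right side of \eqref{chi} tends to zero.

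Let $\wh I$ be uniformly valid, with length at most $2z\sigma/\sqrt N$ with $\PP^0$-probability tending to one. Let $\wh\mu$ be its midpoint and $\mathcal T_N=\sqrt N(\wh\mu-c'\beta)$. Uniform validity, contiguity and \eqref{drift} imply that, for every $\sigma_1>\sigma$ and every $h$,
\[
\limsup_N\ol\QQ_h\big(|\mathcal T_N-h\gamma|>z\sigma_1\big)\leq\tau.
\]
Pass to a subsequence along which $\E^*[s_N^2]\to\mathcal I$. By \eqref{info}, $\mathcal I>0$ for small $\iota$. Under $\PP^*$, the log-likelihood ratio $\sum_g\log(1+hG^{-1/2}s_N(O_g))$ equals $hG^{-1/2}\sum_gs_N(O_g)-h^2\mathcal I/2+\op(1)$, and $G^{-1/2}\sum_gs_N(O_g)\stackrel d\to\mathcal N(0,\mathcal I)$. For such experiments, the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vw} states that any statistics $\mathcal T_N$ satisfy
\[
\sup_{\mathcal H\text{ finite}}\ \liminf_N\ \max_{h\in\mathcal H}\ \ol\QQ_h\big(|\mathcal T_N-h\gamma|>z\sigma_1\big)\geq\PP\big(|\mathcal N(0,\gamma^2/\mathcal I)|>z\sigma_1\big).
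\]
Hence $\sigma_1\geq\gamma/\sqrt{\mathcal I}\geq\gamma/(\sqrt\gamma+C\sqrt\iota)$. Letting $\sigma_1\downarrow\sigma$ and $\iota\downarrow0$ gives $\sigma^2\geq\gamma$. So $\sigma^2_{CI}\geq c'V_{LOC}\,c$ for every $d$, and $\sigma^2_{CI}\geq c'V_{EW}\,c$ for $d>4s$.

\paragraph{The critical dimension.}
Let $d=4s$ and use the second choice of $m$. Fix $M$, and take $h>0$ and $\lambda=\sqrt h$. Condition \eqref{smooth} becomes $C_\phi\sqrt hM^{1/4}\leq1$, which holds for small $h$. The bound \eqref{chi} becomes $e^{Ch^2/M}-1$.

Let $(\wh\mu,\wh\sigma)$ be uniformly Gaussian with $\PP^0(\wh\sigma\leq\sigma)\to1$. Now put $\mathcal T_N=\sqrt N(\wh\mu-c'\beta)/\wh\sigma$, and let $\varphi_K(y)=\max\{-K,\min(y,K)\}$. Write $\mathcal Z$ for a standard normal variable. Under $\QQ_h$, \eqref{drift} shows that $\mathcal T_N$ is an asymptotically standard normal variable plus $(h\gamma+\op(1))/\wh\sigma$. By contiguity, $\wh\sigma\leq\sigma$ with probability tending to one. As $\varphi_K$ is nondecreasing,
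\[
\liminf_N\E_{\QQ_h}[\varphi_K(\mathcal T_N)]\geq\E[\varphi_K(\mathcal Z+h\gamma/\sigma)].
\]
Under $\PP^*$ the target is $c'\beta$, so $\mathcal T_N\stackrel d\to\mathcal Z$. Thus $\E^*[\varphi_K(\mathcal T_N)]\to0$ and $\lim\E^*[\varphi_K(\mathcal T_N)^2]\leq1$. Apply the Cauchy--Schwarz inequality first between $\ol\QQ_h$ and $\PP^*$, and then between $\QQ_h$ and $\ol\QQ_h$. This gives
\[
\E[\varphi_K(\mathcal Z+h\gamma/\sigma)]\leq\big(e^{h^2(\sqrt\gamma+C\sqrt\iota)^2}-1\big)^{1/2}+K\big(e^{Ch^2/M}-1\big)^{1/2}.
\]
Divide by $h$ and let $h\downarrow0$ to obtain
\[
\frac\gamma\sigma\,\PP(|\mathcal Z|<K)\leq\sqrt\gamma+C\sqrt\iota+\frac{CK}{\sqrt M}.
\]
Finally let $M\to\infty$, then $K\to\infty$ and $\iota\downarrow0$. We get $\sigma^2\geq\gamma=c'V_{EW}\,c$, which completes the proof.\hfill$\Box$

\end{document}
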